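# The RND-TTL Approximation for Similarity Caching Is Asymptotically Exact on High-Dimensional Isotropic Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity cache may answer a request with a stored item that is close enough to the requested one. The hit rates of the policies SIM-LRU and RND-LRU are estimated by the RND-TTL approximation, whose accuracy has been assessed only by simulation. In this paper, we prove that the approximation is asymptotically exact in steady state under the following conditions. Requests are independent, single items and overlaps between neighborhoods carry vanishing request rates, and no cache content serves almost all requests. In addition, either every neighborhood has load at most $1/7$, or loads are bounded by an arbitrary constant and the catalog consists of homogeneous topics with strong expansion. The second case includes dense enough random catalogs on finitely many separated spheres, in dimension at least a large constant times the logarithm of the catalog size. In that case the approximation reduces to one monotone scalar equation, and SIM-LRU gives popular topics space in proportion to the square root of their popularity. A large cache alone is not sufficient: in the plane, the error can approach $1/e$.

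## 1. Introduction

Similarity caches store past queries together with their answers, and reuse an answer when a new query is close to a stored one. They were introduced for image retrieval and contextual advertising [3, 4], and they are now placed in front of language models [5, 6]. Two basic policies are SIM-LRU and its randomized version RND-LRU [3].

For classic LRU, the time-to-live (TTL) approximation [7, 8] is known to be asymptotically exact [9, 10], and this theory has recently been extended to multi-turn conversations [11]. These proofs express the eviction time directly in terms of the request process. RND-LRU has no such description, since the cache content decides whether a request inserts an item or refreshes one, and which one. Mean-field limits describe the transient behavior of other LRU variants [12]. However, a fixed point of a mean-field limit need not describe the steady state, because the limit may oscillate [13].

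Neglia et al. [14] study similarity caches with the TTL approximation as a hypothesis. Ben Mazziane et al. [1, 2] introduce the RND-TTL approximation, which gives all items a common timer and treats their presence in the cache as independent. They prove that its $3N+1$ equations have a solution under a cover condition, give a sufficient condition for an iterative solver to converge, and leave the analysis of its accuracy open. We know of no later result on this question.

In this paper, we identify a regime in which the approximation is exact. The regime requires thin overlaps between neighborhoods, which are typical of high dimension. Our contributions are the following:

- For independent requests, bounded loads and thin overlaps, and under a cover condition, we show that RND-LRU behaves as an RND-TTL cache with time-varying parameters, whatever the geometry.
- Under the same conditions, we prove that every solution of the RND-TTL equations gives the long-run hit probabilities, with vanishing traffic-weighted error. This holds for any geometry at load at most $1/7$, and at any fixed load for catalogs made of homogeneous expanding topics.
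- For such topics we obtain a closed form, which for SIM-LRU is a square-root law.
- We verify the assumptions for random spherical clusters in high dimension, and we show that the approximation fails on arbitrarily large planar catalogs.

The main step is a Lyapunov function that excludes oscillations of the characteristic time at every load. The limit is a multiclass FIFO queue with abandonment, as in [15], except that each class abandons at a rate that depends on its own queue length. Lyapunov methods for other abandonment models appear in [16]. Our inequality has the form that Angeli [17] calls counterclockwise input-output dynamics.

Section 2 gives background and assumptions, and Sec. 3 states the results. Section 4 relates RND-LRU to a time-varying RND-TTL cache, and Sec. 5 proves convergence to the fixed point. Section 6 concludes. The longer proofs are in the appendices.

## 2. Background, Notation and Assumptions

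### 2.1. Similarity Caching

Let $\mathcal I$ be a catalog of $N$ items, with a symmetric dissimilarity $\mathrm{dis}$ that vanishes only on the diagonal, and let $d$ be the similarity threshold. We write
$$B(n,s)=\{m:\mathrm{dis}(n,m)\le s\},\qquad \mathcal N[n]=B(n,d),$$
and $\mathcal N_m[n]$ for the items strictly closer to $n$ than $m$ is. As in [1], the items of $\mathcal N[n]$ are at distinct distances from $n$.

RND-LRU keeps an ordered list of $C$ items, called *keys*. On a request for $n$, it looks up the closest key $m$. With probability $q(\mathrm{dis}(n,m))$ the request is a hit, and $m$ goes to the front. Otherwise it is a miss: $n$ is placed at the front and the last key is evicted.

We take $q(s)=\Pr(\theta\ge s)$ for a random variable $\theta\in[0,d]$, which covers every nonincreasing acceptance rule. Equivalently, each request carries an independent radius $\theta$, and it hits if and only if $B(n,\theta)$ contains a key. SIM-LRU is the case $\theta=d$.

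Let $\lambda_n>0$ be the request rate of $n$. When the set of keys is $S$, the insertion probability of an absent item $n$ and the refresh rate of a present item $n$ are
$$a_n(S)=\Pr\big(S\cap B(n,\theta)\subset\{n\}\big),\qquad r_n(S)=\sum_{m\in\mathcal N[n]}\lambda_m\,q(\mathrm{dis}(m,n))\,\mathbf 1\big(S\cap\mathcal N_n[m]=\emptyset\big).$$
Neither depends on whether $n\in S$.

### 2.2. The RND-TTL Approximation

Let $S^o$ contain each item $n$ independently with probability $o_n$. Put $\chi_T(r)=(e^{rT}-1)/r$ and $\chi_T(0)=T$. The equations of [1], in the unknowns $(o,p,\hat r,\hat T)$, are
$$p_n=\mathbb E\,a_n(S^o),\quad \hat r_n=\mathbb E\,r_n(S^o),\quad o_n=(1-o_n)\lambda_np_n\,\chi_{\hat T}(\hat r_n),\quad \sum_n o_n=C. \tag{1}$$
The estimated hit probability of $n$ is $\hat H_n=1-(1-o_n)p_n$. We denote by $H_n(t)$ the true probability that a request for $n$ at time $t$ is a hit.

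### 2.3. Notation and Assumptions

We write $\lambda(\mathcal M)=\sum_{n\in\mathcal M}\lambda_n$ and, for $f\in\mathbb R^{\mathcal I}$,
$$\|f\|_j^j=\frac1C\sum_n\lambda_n|f_n|^j\quad(j=1,2),\qquad (A_sf)_n=\sum_{m\in B(n,s)}\lambda_mf_m .$$

**Assumption 1 (Independent requests).** Items are requested according to independent Poisson processes. The unit of time is chosen so that $\lambda(\mathcal I)=C$.

The *load* $\lambda(\mathcal N[n])$ is then the mean number of requests, among $C$ consecutive ones, that fall in $\mathcal N[n]$.

**Assumption 2 (Bounded load, thin overlaps).** We have $C\ge1/\delta$ and, for all $n\ne m$,
$$\lambda(\mathcal N[n])\le\Lambda,\qquad\lambda_n\le\delta,\qquad\lambda(\mathcal N[n]\cap\mathcal N[m])\le\delta .$$

**Assumption 3 (Cover condition).** For every set of at most $C$ keys, the miss rate is at least $\eta C$.

Assumption 3 is a quantitative counterpart of the cover condition in [1]. It holds with $\eta=1-\Lambda$ when $\Lambda<1$. Assumptions 1–3 are in force throughout, and the next one only where stated.

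**Assumption 4 (Homogeneous expanding topics).** The catalog is partitioned into any number of topics $\mathcal I_k$, and items of different topics are more than $d$ apart. There are nondecreasing right-continuous functions $\Lambda_k:[0,d]\to[0,\Lambda]$ such that, for all $s\le d$:

1. $|\lambda(B(n,s))-\Lambda_k(s)|\le\delta$ for $n\in\mathcal I_k$;
2. $\|A_sf\|_2\le\kappa\|f\|_2$ whenever $\sum_{n\in\mathcal I_k}\lambda_nf_n=0$ for all $k$.

The traffic share of topic $k$ is $\pi_k=\lambda(\mathcal I_k)/C$. We identify a vector indexed by topics with the vector on $\mathcal I$ that is constant on each topic. Outside Appendix D, the constants $c,\gamma>0$ and those in $O(\cdot)$ depend only on $\Lambda$ and $\eta$, and they may change from line to line.

## 3. Accuracy of the RND-TTL Approximation

### 3.1. Asymptotic Exactness

**Theorem 1 (Exactness).** Fix $\Lambda>0$ and $\eta\in(0,1)$. There is $\kappa_0>0$ such that, for every $\varepsilon>0$, there are $\delta>0$ and $L<\infty$ with the following property. Suppose that Assumptions 1–3 hold, together with one of these conditions:

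- **(a)** $\Lambda\le1/7$;
- **(b)** Assumption 4 holds with $\kappa\le\kappa_0$.

Then (1) has a solution. For every solution, every initial list of $C$ keys and every $t\ge L$,
$$\frac1t\int_0^t\|H(s)-\hat H\|_1\,ds\le\varepsilon. \tag{2}$$
In particular, $\|H-\hat H\|_1\le\varepsilon$ under every stationary distribution of RND-LRU.

The same bound follows for the overall hit rate, that is, the fraction of requests that hit. The window $t\ge L$ corresponds to $LC$ requests, whatever the catalog size. We assume neither that (1) has a unique solution nor that the cache is ergodic. The parameter $\kappa$ must be small, but it does not have to vanish.

### 3.2. Closed Form

Under Assumption 4, define for $z\ge0$
$$h_k(z)=\mathbb E\big[1-e^{-z\Lambda_k(\theta)}\big],\qquad g_k(z)=\frac{h_k(z)}z=\mathbb E\int_0^{\Lambda_k(\theta)}e^{-zv}\,dv,\qquad \Theta_k(z)=z\,\frac{-\log(1-h_k(z))}{h_k(z)},$$
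where the last fraction is $1$ if $h_k(z)=0$. This fraction is nondecreasing in $z$ and at least $1$. Hence $\Theta_k$ has a strictly increasing, 1-Lipschitz inverse $Z_k$ on $[0,\infty)$. Let $T^*$ be the unique root of
$$\sum_k\pi_kZ_k(T^*)=1, \tag{3}$$
and put $z_k^*=Z_k(T^*)$. Some $z_k^*$ is at most $1$, so $T^*\le\Lambda/(1-e^{-\Lambda})$.

**Theorem 2 (Closed form).** In case (b) of Theorem 1, the bound (2) also holds with $\hat H_n$ replaced by $h_k(z_k^*)$ for $n\in\mathcal I_k$.

**Corollary 1 (Square-root law).** For SIM-LRU in case (b), put $\Lambda_k=\Lambda_k(d)$ and $\rho_k=\Lambda_kz_k^*$. The limiting hit probability in topic $k$ is $1-e^{-\rho_k}$, where
$$\frac{\rho_k^2}{1-e^{-\rho_k}}=\Lambda_kT^* .$$

*Proof.* Substitute $h_k(z)=1-e^{-z\Lambda_k}$ in $\Theta_k(z_k^*)=T^*$. ∎

Here $\rho_k$ is the mean number of keys per neighborhood. For popular topics, $\rho_k\approx\sqrt{\Lambda_kT^*}$, since nearby keys compete for the requests that refresh them. The limiting miss probability is therefore about $e^{-\sqrt{\Lambda_kT^*}}$, in place of the classic $e^{-\lambda T}$.

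### 3.3. Role of the Dimension

**Proposition 1 (Spherical clusters).** Fix finitely many shares $\pi_k>0$ that sum to one, and arbitrary loads $\Lambda_k>0$. There is $c_0>0$ with the following property. Consider a sequence of Euclidean instances with $C\to\infty$ and any $q$, in which:

- the items of topic $k$ are independent uniform points on a sphere in $\mathbb R^D$, and the spheres are more than $d$ apart;
- the rates are deterministic and sum to $\pi_kC$ on topic $k$;
- the probability $P_k$ that two points of sphere $k$ are within distance $d$ satisfies $\pi_kCP_k\to\Lambda_k$;
- $\log N\le c_0D$ and $(\max_n\lambda_n)\log N\to0$.

Then, with probability tending to one, Assumptions 2–4 hold with fixed $\Lambda$ and $\eta$, with $\kappa\le\kappa_0$, and with $\delta\to0$. Hence the errors in Theorems 1 and 2 vanish in steady state.

*Proof.* See Appendix D. ∎

With equal rates inside each topic, the condition on $\max_n\lambda_n$ says that a neighborhood contains many more than $\log N$ items. The cache may be exponentially large in $D$.

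**Proposition 2 (A large cache is not enough).** Place $M$ congruent regular $J$-gons of diameter at most $d$ in the plane, more than $d$ apart. Take their vertices as equally popular items, break ties counterclockwise, and let $C=xM$ with $0<x<1$. Started from an empty cache, SIM-LRU has long-run hit rate $x$. The solver of [1] returns $1-(1-x/J)^J$.

*Proof.* SIM-LRU holds at most one vertex of each polygon, so it acts as LRU on $M$ equally popular objects. The solver starts from the LRU occupancies, which are uniform, and by symmetry they stay uniform. The vector $o\equiv x/J$ solves (1) for a suitable $\hat T$, and it gives the stated estimate. ∎

This error does not depend on $M$, and it tends to $1/e$ as $J\to\infty$ and $x\to1$. The load is $x$ and Assumption 3 holds with $\eta=1-x$. What fails is the bound on overlaps.

## 4. Relation between RND-LRU and a Time-Varying RND-TTL Cache

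Give each key a *stamp*, which is the time of its insertion or latest refresh. Initial keys get distinct negative stamps, in list order. A miss evicts the key with the oldest stamp.

Let $S_t$ be the set of keys at time $t$, and let $\sigma(s)$ be the first time at which all stamps exceed $s$. A key stamped at $s$ and not refreshed is evicted at time $\sigma(s)$. For a fixed initial list, define
$$\bar a_n(t)=\mathbb E\,a_n(S_t),\qquad \bar r_n(t)=\mathbb E\,r_n(S_t),\qquad \bar\sigma(s)=\mathbb E\,\sigma(s).$$
Since $\sum_n\lambda_n\Pr(n\in S_t)\le\delta C$, we have
$$\|H(t)-(1-\bar a(t))\|_1\le\delta. \tag{4}$$

Removing $C$ stamps takes at least $C$ requests and at most $C$ misses. Hence $\bar\sigma$ is nondecreasing and $1\le\bar\sigma(s)-s\le1/\eta$. Put $\tau(t)=\inf\{s\ge0:\bar\sigma(s)>t\}$ for $t\ge1/\eta$, and $\tau(t)=t-1/\eta$ for smaller $t$. Then $\tau$ is nondecreasing, and the *characteristic time* $T(t)=t-\tau(t)$ lies in $[1,1/\eta]$.

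Given functions $0\le a\le1$ and $0\le r\le\Lambda$, consider the following system, which is empty at time $0$. Keys arrive as a Poisson process of rate $a(t)$. Each is stamped on arrival and is restamped, independently of the others, at rate $r(t)$. A key whose latest stamp is $s$ leaves at time $\bar\sigma(s)$. Let $\Phi[a,r](t)$ be the mean number of keys present at time $t$.

**Lemma 1 (Time-varying occupancy).** We have $\Phi\le c$ and
$$\big|\Phi[a,r]-\Phi[a',r']\big|(t)\le c\int_0^te^{-\gamma(t-s)}\big(|a-a'|+|r-r'|\big)(s)\,ds. \tag{5}$$
For $t\ge1/\eta$, the function $\Phi=\Phi[a,r]$ satisfies
$$\Phi(t)=\int_{\tau(t)}^t(a+r\Phi)(s)\,e^{-\int_s^tr}\,ds. \tag{6}$$

*Proof.* A window of length $1/\eta$ with no refresh removes a key, and has probability at least $e^{-\Lambda/\eta}$. So a key survives for a further time $v$ with probability at most $ce^{-\gamma v}$. This gives $\Phi\le c$ and the term of (5) in $a-a'$.

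Couple the refresh processes of rates $r$ and $r'$ for a key that arrives at $s$. Its two fates differ only if the processes first disagree at a time $v$ when it is present, and one copy then survives until $t$. This has probability at most $c\int_s^te^{-\gamma(v-s)}|r-r'|(v)e^{-\gamma(t-v)}dv$. Integrating over $s$ gives (5).

Finally, stamps are issued at mean rate $a+r\Phi$. A stamp $s$ is current at $t$ when $\bar\sigma(s)>t$ and no refresh falls in $(s,t]$. This gives (6). ∎

For $f\ge0$, the Poisson versions of the insertion probability and the refresh rate are
$$a[f]_n=\mathbb E\,e^{-(A_\theta f)_n},\qquad r[f]_n=\sum_{m\in\mathcal N[n]}\lambda_m\,q(\mathrm{dis}(m,n))\,e^{-(A_{\mathrm{dis}(m,n)}f)_m}.$$

Write $\langle e\rangle=L^{-1}\int_0^Le(t)\,dt$. We call a nonnegative function $e$ *negligible* if
$$\lim_{L\to\infty}\ \limsup_{\delta\to0}\ \sup\,\langle e\rangle=0 .$$
The supremum is over the instances that satisfy the assumptions in force, their initial lists and, where relevant, the solutions of (1). Sums and square roots of negligible functions are negligible, and so are their convolutions with $e^{-\gamma t}$. In particular, for bounded vectors the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are negligible together.

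**Proposition 3 (Decoupling).** Under Assumptions 1–3, let $\varphi_n=\Phi[\bar a_n,\bar r_n]$. Then
$$\|\bar a-a[\varphi]\|_1,\qquad\|\bar r-r[\varphi]\|_1,\qquad\big|\,\|\varphi\|_1-1\big|$$
are negligible.

*Proof.* See Appendix A. ∎

## 5. Convergence to the Fixed Point

### 5.1. Fixed Point Equations

**Lemma 2 (Solutions of (1)).** For small $\delta$, the system (1) has a solution, and every solution has $\hat T\le2/\eta$. The vectors $\hat\varphi=o/\lambda$ and $\hat a=1-\hat H$ satisfy $\|\hat\varphi\|_1=1$ and, componentwise,
$$\hat\varphi=\hat a\,\chi_{\hat T}(\hat r)\le c,\qquad\hat a=a[\hat\varphi]+O(\delta),\qquad\hat r=r[\hat\varphi]+O(\delta).$$

*Proof.* Let $o\in[0,1]^{\mathcal I}$ have sum $C$. One key changes the miss rate by at most $\Lambda$, and $\mathbb E(|S^o|-C)^+\le\sqrt C$. Therefore
$$\sum_n\lambda_n(1-o_n)p_n\ge\eta C-\Lambda\sqrt C\ge\eta C/2. \tag{7}$$
So more than $C$ items have $p_n>0$. The capacity equation then determines $\hat T$ continuously from $(p,\hat r)$, and Brouwer's theorem gives a solution, as in [1].

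Since $\chi_{\hat T}\ge\hat T$, summing the third equation of (1) and using (7) gives $\hat T\le2/\eta$. Hence $\hat\varphi\le c$ and $o_n\le c\delta$. Over any subset of a neighborhood, $\prod(1-o_j)=\exp(-\sum o_j)+O(\delta)$, which gives the last two claims. ∎

### 5.2. Light Load

**Proposition 4 (Any geometry).** If $\Lambda\le1/7$, then $\|\bar a-\hat a\|_1$ is negligible.

*Proof.* The left side of (7) is now at least $(1-\Lambda)C$, so $\hat T\le7/6$. Put $\hat b=\hat a+\hat r\hat\varphi=\hat ae^{\hat r\hat T}\le e^{1/6}$. Then
$$\hat\varphi=\hat b\int_0^{\hat T}e^{-\hat rs}ds\le\hat b\hat T\le7/5 .$$
For $t\ge2/\eta$, put $b=\bar a+\bar r\varphi$ and $\psi(t)=\int_{t-\hat T}^tb(s)e^{-\int_s^t\bar r}ds$. By (6), all components of $\varphi(t)-\psi(t)$ have the same sign. So $\|\varphi-\psi\|_1=|\,\|\varphi\|_1-\|\psi\|_1|$, and $e=\|\varphi-\hat\varphi\|_1$ satisfies
$$e\le2\|\psi-\hat\varphi\|_1+\big|\,\|\varphi\|_1-1\big|.$$
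Componentwise,
$$|\psi-\hat\varphi|(t)\le\int_{t-\hat T}^t\Big(|\bar a-\hat a|+\Lambda|\varphi-\hat\varphi|+(\hat\varphi+\hat b\hat T)|\bar r-\hat r|\Big)ds .$$
In $\|\cdot\|_1$, the maps $a[\cdot]$ and $r[\cdot]$ are Lipschitz with constants $\Lambda$ and $\Lambda^2$. By Proposition 3 and Lemma 2, up to negligible terms,
$$\langle e\rangle\le2\cdot\tfrac76\big(2\Lambda+\tfrac{14}5\Lambda^2\big)\langle e\rangle\le\tfrac45\langle e\rangle .$$
Hence $e$ is negligible, and so is $\|\bar a-\hat a\|_1$. ∎

### 5.3. Arbitrary Load

At high load the estimate above is no longer a contraction. We use expansion to exclude spatial patterns, and a Lyapunov function to exclude oscillations.

**Lemma 3 (Averaging over topics).** Under Assumption 4, let $0\le f\le c$, and let $z_k$ be the $\lambda$-weighted mean of $f$ on $\mathcal I_k$. Then
$$\|a[f]-1+h(z)\|_2+\|r[f]-g(z)\|_2\le(1+\Lambda)\kappa\|f-z\|_2+O(\sqrt\delta).$$

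*Proof.* See Appendix B. ∎

The functions $h_k,g_k,\Theta_k,Z_k$ depend on $k$ only through the law $\nu$ of $\Lambda_k(\theta)$, which we call the *type* of the topic. Types range over the compact space of laws on $[0,\Lambda]$. These functions are jointly continuous in the type and their argument.

**Lemma 4 (Lyapunov function).** Fix a type. Let $\tau$ be nondecreasing and Lipschitz on $\mathbb R$, with $T(t)=t-\tau(t)\in[1,1/\eta]$. Let $z$ be a Lipschitz solution of
$$z(t)=\int_{\tau(t)}^t\exp\Big(-\int_s^tg(z(v))\,dv\Big)ds,\qquad t\in\mathbb R. \tag{8}$$
There is a Lipschitz function $0\le V\le c$, built from $(\nu,T,z)$ by a measurable rule that commutes with time shifts, such that almost everywhere
$$V'=zT'+\mathcal D,\qquad\mathcal D\ge0 .$$
If $g\not\equiv0$ and $\mathcal D=0$ almost everywhere, then $z$ is constant.

*Proof.* See Appendix C. ∎

The capacity constraint fixes the mean of $z$ over topics at $1$. The terms $zT'$ therefore average to the total derivative $T'$, which forces $\mathcal D$ to vanish in steady state.

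**Proposition 5 (Any load).** There is $\kappa_0=\kappa_0(\Lambda,\eta)>0$ such that, under Assumption 4 with $\kappa\le\kappa_0$, we have $\|\hat a-1+h(z^*)\|_1=O(\sqrt\delta)$, and $\|\bar a-1+h(z^*)\|_1$ is negligible.

*Proof.* **Step 1: the RND-TTL solution.** Let $\hat z$ be the vector of topic means of $\hat\varphi$, and put $\hat\zeta=(1-h(\hat z))\chi_{\hat T}(g(\hat z))$. Since $\hat\zeta$ is constant on topics,
$$\|\hat\varphi-\hat\zeta\|_2^2=\|\hat\varphi-\hat z\|_2^2+\|\hat z-\hat\zeta\|_2^2 .$$
Lemmas 2 and 3 give $\|\hat\varphi-\hat\zeta\|_2\le c\kappa\|\hat\varphi-\hat\zeta\|_2+O(\sqrt\delta)$. If $c\kappa_0\le1/2$, all three norms are $O(\sqrt\delta)$.

By the definition of $\Theta$, we have $\hat z=(1-h(\hat z))\chi_{\Theta(\hat z)}(g(\hat z))$. Also $\partial_T\chi_T\ge1$ and $1-h(\hat z)\ge1/c$. Hence
$$|\hat z-Z(\hat T)|\le|\Theta(\hat z)-\hat T|\le c\,|\hat z-\hat\zeta| .$$
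All components of $Z(\hat T)-z^*$ have the same sign, so $\|Z(\hat T)-z^*\|_1=|\,\|Z(\hat T)\|_1-1|=O(\sqrt\delta)$. Thus $\|\hat z-z^*\|_1=O(\sqrt\delta)$, and Lemmas 2 and 3 give the first claim.

**Step 2: no spatial pattern.** Let $z(t)$ be the vector of topic means of $\varphi(t)$, and put $\zeta_k=\Phi[1-h_k(z_k),g_k(z_k)]$. By (5), Proposition 3 and Lemma 3,
$$\langle\|\varphi-\zeta\|_2\rangle\le c\kappa\,\langle\|\varphi-\zeta\|_2\rangle$$
up to a negligible term. Choose $\kappa_0$ so that $c\kappa_0\le1/2$ here too. Then $\|\varphi-z\|_2$ and $\|z-\zeta\|_2$ are negligible.

In (6) for $\zeta$, the rate of stamps is $1-h(z)+g(z)\zeta=1+g(z)(\zeta-z)$. So the following two functions are negligible:
$$\sum_k\pi_k\Big|z_k(t)-\int_{\tau(t)}^te^{-\int_s^tg_k(z_k)}ds\Big|,\qquad\Big|\sum_k\pi_kz_k(t)-1\Big| . \tag{9}$$
For the first we take $t\ge1/\eta$, as bounded terms on a fixed initial interval are negligible. By Proposition 3 and Lemma 3, it remains to prove that $\|z-z^*\|_1$ is negligible.

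**Step 3: a stationary limit.** Suppose that it is not. Then there are horizons $L_i\to\infty$ and instances along which $\langle\|z-z^*\|_1\rangle\ge\varepsilon>0$, while the averages of both functions in (9) tend to $0$.

Draw a topic $k$ with law $\pi$ and, independently, a time $U$ uniform on $[0,L_i]$. Consider the type of $k$ and the paths
$$t\mapsto\tau(U+t)-U,\qquad t\mapsto G(t)=\int_U^{U+t}g_k(z_k),$$
where the integrand is set to $0$ at negative times. The first path lies in a compact subset of $L^1_{\rm loc}$, by Helly's theorem. The second is $\Lambda$-Lipschitz and vanishes at $0$. Along a subsequence, the triple converges in law to some $(\nu,\tau,G)$, and $T^*$ converges to some $T^\infty$. By (3), $\mathbb E Z_\nu(T^\infty)=1$.

By (9), the path $z_k(U+\cdot)$ converges jointly in $L^1_{\rm loc}$ to $z(t)=\int_{\tau(t)}^te^{G(s)-G(t)}ds$. Also $G'=g_\nu(z)$, so (8) holds. The limit has three further properties:

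- $(\nu,T,z)$ is stationary, since a fixed shift changes the law of $U$ by $O(1/L_i)$ in total variation.
- $\nu$ is independent of $\tau$, since $k$ is independent of $U$.
- $\mathbb E[z(t)\mid\tau]=1$ for almost every $t$. This follows by testing the second function in (9) against bounded continuous functionals of the shifted path $\tau$, which depends only on $U$.

For $0<t'-t\le1$, equation (8) gives
$$z(t')\le z(t)+(t'-t)-e^{-\Lambda/\eta}\big(\tau(t')-\tau(t)\big).$$
Taking the conditional expectation given $\tau$ shows that $\tau$ is $e^{\Lambda/\eta}$-Lipschitz. By (8), $z$ is Lipschitz as well.

**Step 4: no oscillation.** Apply Lemma 4. By stationarity,
$$0=\mathbb E[V(1)-V(0)]=\mathbb E\int_0^1zT'\,dt+\mathbb E\int_0^1\mathcal D\,dt .$$
Conditioning on $\tau$, the first term on the right equals $\mathbb E[T(1)-T(0)]=0$. So, almost surely, $\mathcal D=0$ almost everywhere on $\mathbb R$.

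On the event $g_\nu\not\equiv0$, the path $z$ is therefore constant, and (8) gives $T(t)\equiv\Theta_\nu(z)$. If this event has positive probability, then $T$ is almost surely constant, because $\nu$ and $\tau$ are independent. If it has probability zero, then $z=T$, and $\mathbb E[z\mid\tau]=1$ gives $T\equiv1$.

In both cases $T$ is constant in time and $z=Z_\nu(T)$. The constraint becomes $\mathbb E[Z_\nu(T)\mid\tau]=1$, so $T=T^\infty$ by independence and strict monotonicity. Hence $\langle\|z-z^*\|_1\rangle\to0$ along the subsequence, which is a contradiction. ∎

**Proof of Theorems 1 and 2.** By (4) and Propositions 4 and 5, the relevant errors are negligible. Choose $L$, and then $\delta$, so that their averages over $[0,L]$ are at most $\varepsilon/2$ for every initial list. By the Markov property and convexity of the norm, the same bound holds on each interval $[jL,(j+1)L]$. At most $2t/L$ such intervals cover $[0,t]$, which gives (2). Averaging over a stationary initial list gives the last claim of Theorem 1. ∎

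## 6. Conclusion

For independent requests, thin overlaps and a cache that cannot cover the demand, the RND-TTL approximation gives the steady-state hit rate of RND-LRU. We proved this for any geometry at load at most $1/7$, and at any fixed load for homogeneous expanding topics, where a scalar equation replaces the fixed point system.

Three limits remain. We do not treat arbitrary geometry at high load. The constant $\kappa_0$ is small, and the compactness argument gives no rate of convergence. Finally, catalogs with many near-duplicates violate the overlap assumption, and Proposition 2 shows that they can require a different approximation.

## Appendix A. Proof of Proposition 3

Fix $L$ and put $L'=L+2/\eta$. Here $o(1)$ denotes a quantity that tends to $0$ with $\delta$, uniformly in the instance, the initial list and times in $[0,L]$.

The requests $y=(\text{time},\text{item},\text{radius})$ form a Poisson process, whose intensity $\mu$ has mass $C$ per unit time. A superscript $+$ indicates that one request $y$ has been added. We use the Poincaré inequality and the Mecke formula [18, Thms. 18.7 and 4.1]:
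$$\operatorname{Var}F\le\int\mathbb E(F^+-F)^2\,\mu(dy),\qquad\mathbb E\sum_yF(y)=\int\mathbb E\,F^+(y)\,\mu(dy).$$

### A.1. Effect of one request

Regard a cache as a set of (item, stamp) pairs. Let $J_t$ be the size of the symmetric difference between the original and the perturbed cache. Just after the added request, $J\le2$.

Consider a later request for $m$, such that $\mathcal N[m]$ contains no item of the symmetric difference. Both caches take the same decision. A hit leaves $J$ unchanged. On a miss, both add the same pair and drop their oldest pair. If the dropped pairs differ, the older one (either one, in case of a tie) belongs to only one cache. So $J$ does not increase.

The other requests arrive at rate at most $\Lambda J$, and each increases $J$ by at most $4$. Comparison with a pure birth process gives
$$\mathbb E\sup_{t\le L'}J_t^2\le4e^{24\Lambda L'}. \tag{10}$$

### A.2. Concentration

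Put $\omega(x,m)=\lambda(\mathcal N[x]\cap\mathcal N[m])$. We have $\sum_x\lambda_x\omega(x,m)\le\Lambda^2$, and hence $\sum_x\lambda_x\omega(x,m)^2\le2\delta\Lambda^2$.

Suppose that adding or removing any key $m$ changes $F_x(S)$ by at most $\omega(x,m)$. By Cauchy–Schwarz, $\sum_x\lambda_x(F_x(S_t^+)-F_x(S_t))^2\le2\delta\Lambda^2J_t^2$. The Poincaré inequality and (10) then give
$$\sum_x\frac{\lambda_x}C\operatorname{Var}F_x(S_t)=o(1). \tag{11}$$
This applies to $F_x=r_x$. It also applies to $F_x=\sum_{n\in\mathcal N[x]}\lambda_nw_{xn}a_n$, for any deterministic weights $w_{xn}\in[0,1]$.

Let $S_t^{\rm new}$ be the set of keys that were inserted after time $0$. Each of them has been requested in $[0,t]$. Since $r_n$ ignores key $n$, we have $|r_n(S_t^+)-r_n(S_t)|\le\delta J_t$. By the Mecke formula, (10) and (11),
$$\frac1C\,\mathbb E\sum_{n\in S_t^{\rm new}}|r_n(S_t)-\bar r_n(t)|\le t\sum_n\frac{\lambda_n}C\sqrt{\operatorname{Var}r_n(S_t)}+o(1)=o(1). \tag{12}$$

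Next fix $s\le L$. At the stopping time $\sigma(s)\wedge\sigma^+(s)$, one cache has no stamp at most $s$. The other has at most $J$ such stamps, and loses them within $J$ misses. Misses occur at rate at least $\eta C$, so by (10)
$$\mathbb E\big(\sigma^+(s)\wedge L'-\sigma(s)\wedge L'\big)^2\le8e^{24\Lambda L'}/(\eta C)^2 .$$
The Poincaré inequality gives $\operatorname{Var}(\sigma(s)\wedge L')=o(1)$. The delay $\sigma(s)-s$ is stochastically dominated by a Gamma variable of shape $C$ and rate $\eta C$. The same holds for $\sigma^+(s)-s$ when the request is added at time $s$. So the truncation at $L'$ changes each by $o(1)$ in mean, and $\mathbb E|\sigma^+(s)-\bar\sigma(s)|=o(1)$. With $\mathcal R$ the set of request times in $[0,L]$, the Mecke formula yields
$$\frac1C\,\mathbb E\sum_{s\in\mathcal R}|\sigma(s)-\bar\sigma(s)|=o(1). \tag{13}$$

Finally, consider a key $n$ and a window of length $2/\eta$. With probability at least $e^{-2\Lambda/\eta}-o(1)$, the window contains at least $C$ misses and no request in $\mathcal N[n]$. In that case $n$ is evicted. Hence, for small $\delta$,
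$$\mathbb E|S_t\setminus S_t^{\rm new}|\le cCe^{-\gamma t}. \tag{14}$$

### A.3. Probability that a set contains no key

Fix $t\le L$. In the time-varying system with refresh rate $\bar r_n$, let $u_n(s,v)$ be the probability that a key whose stamp at time $v$ is $s$ is present at time $t$. For $\bar\sigma(s)\le v\le t$, set $u_n(s,v)=0$. For $v<\bar\sigma(s)$,
$$\partial_vu_n(s,v)=-\bar r_n(v)\big(u_n(v,v)-u_n(s,v)\big).$$
The function $u_n$ is continuous in $v$, and
$$u_n(s,v)\le\Lambda(\bar\sigma(s)-v)^++\mathbf 1(\bar\sigma(s)>t). \tag{15}$$
Also $\varphi_n(t)=\int_0^t\bar a_n(v)u_n(v,v)\,dv$.

Take $\mathcal M\subset\mathcal N[x]$, and let $s_n$ denote the current stamp of key $n$ in the actual cache. Define
$$Y_v=\exp\Big(-\int_v^t\sum_{n\in\mathcal M}\lambda_n\bar a_n(w)u_n(w,w)\,dw\Big)\prod_{n\in\mathcal M\cap S_v^{\rm new}}\big(1-u_n(s_n,v)\big)\in[0,1].$$
Then $Y_0=\exp(-\sum_{n\in\mathcal M}\lambda_n\varphi_n(t))$. We bound the expected change of $Y$ over $[0,t]$, treating each miss as an insertion followed by an eviction.

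*Insertions.* Together with the derivative of the exponential factor, they produce a drift of absolute value at most
$$\Big|\sum_{n\in\mathcal M}\lambda_nu_n(v,v)\big(a_n(S_v)-\bar a_n(v)\big)\Big|+\delta\,|\mathcal M\cap S_v| .$$

*Refreshes.* Together with $\partial_vu_n$, the refreshes of a new key $n\in\mathcal M$ produce a drift of absolute value at most
$$|r_n(S_v)-\bar r_n(v)|+\Lambda\,\mathbf 1(v\ge\bar\sigma(s_n)).$$
For a given stamp $s$, the indicator is nonzero for a time at most $|\sigma(s)-\bar\sigma(s)|$.

*Evictions.* By (15), evicting a key with stamp $s$ changes $Y$ by at most $\Lambda|\sigma(s)-\bar\sigma(s)|+\mathbf 1(\sigma(s)\le t<\bar\sigma(s))$.

*Terminal value.* We have $Y_t=\mathbf 1(\mathcal M\cap S_t=\emptyset)$, unless $\mathcal M$ contains an initial key that is still present, or a new key with $\bar\sigma(s_n)\le t<\sigma(s_n)$.

Now choose any set $\mathcal M_x\subset\mathcal N[x]$ for each $x$, and sum these bounds with weights $\lambda_x/C$. Each item is counted with total weight at most $\Lambda/C$. By (11)–(14),
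$$\sum_x\frac{\lambda_x}C\max_{\mathcal M\subset\mathcal N[x]}\Big|\Pr(\mathcal M\cap S_t=\emptyset)-e^{-\sum_{n\in\mathcal M}\lambda_n\varphi_n(t)}\Big|\le e(t), \tag{16}$$
where
$$e(t)=o(1)+ce^{-\gamma t}+\frac cC\,\mathbb E\,\#\{s\in\mathcal R:t\text{ lies between }\sigma(s)\text{ and }\bar\sigma(s)\}.$$
By (13), $\int_0^Le\le c+o(1)$, so $e$ is negligible.

The quantities $\bar a_n$ and $\bar r_n$ are weighted sums of the probabilities in (16), for the sets $B(n,\theta)\setminus\{n\}$ and $\mathcal N_n[m]$. Each of these sets differs by one item from the ball used in $a[\varphi]$ or $r[\varphi]$, which costs $O(\delta)$. This proves the first two claims.

For the third, repeat the calculation with
$$\tilde Y_v=\int_v^t\sum_n\lambda_n\bar a_n(w)u_n(w,w)\,dw+\sum_{n\in S_v^{\rm new}}u_n(s_n,v),\qquad \tilde Y_0=C\|\varphi(t)\|_1 .$$
The expected drift from insertions and from the integral is $O(\delta C)$, by the definition of $\bar a$. Refreshes and evictions are bounded as above. Finally, $\tilde Y_t$ counts the new keys with $\bar\sigma(s_n)>t$. Since $|S_t|=C$, we obtain $|\,\|\varphi(t)\|_1-1|\le e(t)$. ∎

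## Appendix B. Proof of Lemma 3

For $n\in\mathcal I_k$ we have $(A_sz)_n=z_k\Lambda_k(s)+O(\delta)$. Thus $a[z]=1-h(z)+O(\delta)$. Two balls of equal radius in one topic have rates within $2\delta$ of each other, so
$$r[z]_n=\mathbb E\sum_{m\in B(n,\theta)}\lambda_me^{-z_k\lambda(B(n,\mathrm{dis}(n,m)))}+O(\delta).$$
The neighbors of $n$ are strictly ordered. The sum is therefore a Riemann sum, of mesh at most $\delta$, for $\int_0^{\lambda(B(n,\theta))}e^{-z_kv}dv$. Hence $r[z]=g(z)+O(\delta)$.

Put $\tilde f=f-z$. Since $e^{-v}$ is 1-Lipschitz for $v\ge0$,
$$\|a[f]-a[z]\|_2\le\mathbb E\|A_\theta\tilde f\|_2\le\kappa\|\tilde f\|_2 .$$
Likewise, by Cauchy–Schwarz and an exchange of sums,
$$\|r[f]-r[z]\|_2^2\le\frac\Lambda C\sum_m\lambda_m\int_{[0,d]}(A_s\tilde f)_m^2\,d\lambda(B(m,s)).$$
As a function of $s$, the integrand has supremum and total variation at most $c$. Integration by parts lets us replace $d\lambda(B(m,s))$ with $d\Lambda_k(s)$, for $m\in\mathcal I_k$, at a cost $O(\delta)$. Applying the expansion bound on each topic gives $\Lambda^2\kappa^2\|\tilde f\|_2^2+O(\delta)$. ∎

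## Appendix C. Proof of Lemma 4

If $g\equiv0$, then $z=T$ and we take $V=T^2/2$. Otherwise $g$ is positive and strictly decreasing. Put $r(t)=g(z(t))$, and let $G$ be a primitive of $r$. Since $0<z\le1/\eta$, the function $r$ is bounded away from zero.

Fix a level $x\in(0,1/\eta)$, and define
$$O_x=\{t:z(t)>x\}=\{t:r(t)<g(x)\},\qquad w(t)=\max\{1,\ r(t)/g(x)\}.$$
We compare the stamp at depth $x$ in the topic's list with the same quantity under the weight $w$.

**The actual stamp.** For $t\in O_x$, define $\alpha(t)\in(\tau(t),t)$ and $R(t)$ by
$$\int_{\alpha(t)}^te^{G(s)-G(t)}ds=x,\qquad R(t)=G(t)-G(\alpha(t)).$$
Differentiation gives $\alpha'=(1-rx)e^R$.

**The weighted stamp.** For every $t$, define $\beta(t)<t$ and $\tilde R(t)$ by
$$\int_{\beta(t)}^tw(s)e^{G(s)-G(t)}ds=x,\qquad\tilde R(t)=G(t)-G(\beta(t)).$$
This is possible because the integral over $(-\infty,t]$ is at least $1/g(x)=x/h(x)>x$. Two comparisons follow from the definition of $w$.

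1. Since $w\ge r/g(x)$, we have $x\ge(1-e^{-\tilde R})/g(x)$. That is, $(1-h(x))e^{\tilde R}\le1$. The inequality is strict if $(\beta(t),t)$ meets $O_x$.
2. Since $w\ge1$, we have $\tilde R\le R$ on $O_x$. The inequality is strict if $z<x$ somewhere in $(\alpha(t),t)$.

Put $W(t)=\int_{\beta(t)}^tw$. By the first comparison, $W\le xe^{\tilde R}\le x/(1-h(x))\le c$. Differentiating the equation for $\beta$ gives $w(\beta)\beta'=(w-rx)e^{\tilde R}$, and so
$$W'=w-(w-rx)e^{\tilde R}.$$

**The function at level $x$.** Define
$$V_x=W+(\alpha-\tau)\mathbf 1_{O_x}.$$
The second term tends to $0$ at the boundary of $O_x$. So $V_x$ is Lipschitz, uniformly in $x$, and the second term has derivative zero almost everywhere outside $O_x$. We have $w=1$ on $O_x$, and $w=r/g(x)$ elsewhere. Therefore $V_x'=T'\mathbf 1_{O_x}+\mathcal D_x$ almost everywhere, with
$$\mathcal D_x=\begin{cases}(1-rx)\big(e^R-e^{\tilde R}\big)&\text{on }O_x,\\[3pt]\dfrac r{g(x)}\Big(1-(1-h(x))e^{\tilde R}\Big)&\text{elsewhere.}\end{cases}$$
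On $O_x$ we have $1-rx>1-h(x)>0$. The two comparisons thus show that $\mathcal D_x\ge0$.

Set $V=\int_0^{1/\eta}V_x\,dx$ and $\mathcal D=\int_0^{1/\eta}\mathcal D_x\,dx$. Since $\int_0^{1/\eta}\mathbf 1_{O_x}dx=z$, we get $V'=zT'+\mathcal D$.

**Strictness.** Suppose that $z$ is not constant. As $z$ is Lipschitz, a set of levels $x$ of positive measure can be written as $x=z(t_0)$ with $z'(t_0)\ne0$. For such a level, $t-\alpha(t)$ and $t-\beta(t)$ are bounded away from zero.

If $z'(t_0)>0$, the second comparison is strict for $t$ just after $t_0$, and these times lie in $O_x$. If $z'(t_0)<0$, the first comparison is strict for $t$ just after $t_0$, and these times lie outside $O_x$. In both cases $\mathcal D_x>0$ on an interval. By Fubini's theorem, $\mathcal D$ is not zero almost everywhere. ∎

## Appendix D. Proof of Proposition 1

Here $c$ denotes constants that may depend on the $\pi_k$ and $\Lambda_k$. Take $c_0<1/16$, and write $\lambda_{\max}=\max_n\lambda_n$. For large instances, $N\ge C$.

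Consider one topic, rescaled to the unit sphere. Let $P(t)$ be the measure of a cap $\{x:\langle x,y\rangle\ge t\}$. Neighborhoods are caps of measure $p=P(t)$, with $p$ of order $1/C$. The standard bound $P(t)\le e^{-Dt^2/2}$ gives $t\le2\sqrt{c_0}\le1/2$. Also $t\sqrt D\to\infty$, because $p\to0$.

The inner product has the log-concave density proportional to $(1-u^2)^{(D-3)/2}$. Hence $P$ is log-concave, and
$$P((1+u)t)\le p\,(2p)^u\qquad(u\ge0). \tag{17}$$

### D.1. Loads and overlaps

Since $N^2e^{-D/8}\to0$, with high probability all pairs of items have inner product at most $1/2$. The caps of such a pair intersect inside a cap of measure $P(2t/\sqrt3)$, which is $o(p)$ by (17).

Let $\Lambda_k(s)$ be $\pi_kC$ times the measure of a ball of radius $s$. Given the centers, the rate of a ball or of an intersection of two balls is a sum of independent terms, each at most $\lambda_{\max}$, with bounded total mean. By Bernstein's inequality, it deviates from its mean by $O(\sqrt{\lambda_{\max}\log N})=o(1)$, except with probability $N^{-4}$.

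Take a union bound over pairs of items and over $N$ radii with equal increments of $\Lambda_k$. This gives Assumption 2 and part 1 of Assumption 4, with $\Lambda=1+\max_k\Lambda_k$ and $\delta\to0$.

### D.2. Cover condition

Let $\rho=\lim Cp$. We show that any $C$ caps, with centers $y_i$, leave uncovered a measure at least $\frac12e^{-8\rho}-o(1)$.

We use Šidák's inequality [19]: for a centered Gaussian vector, $\Pr(|X_i|<b_i\text{ for all }i)\ge\prod_i\Pr(|X_i|<b_i)$. It was applied to sphere coverings in [20]. We apply it to a local perturbation of a uniform point, so as to allow exponentially many caps.

Let $x$ be uniform on the sphere, and let $\xi$ be a standard Gaussian vector in $x^\perp$. Put
$$a=D^{-5/6}/t,\qquad w=x+a\xi,\qquad\varrho^2=1+a^2(D-D^{3/5}),\qquad E_i=\{\langle w,y_i\rangle\ge t\varrho\}.$$
The point $w/|w|$ is uniform and independent of $|w|$, and $\Pr(|w|\ge\varrho)\to1$. This point is uncovered if $|w|\ge\varrho$ and no $E_i$ occurs.

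On $[t,t+1/(Dt)]$, the density of the inner product varies by a bounded factor. So the hazard rate $-P'/P$ is at most $cDt$ at $t$, and by log-concavity also below $t$. Using $1-\varrho/|w|\le a^2(|\xi|^2-D+D^{3/5})^+$, we get
$$\Pr(E_i)=\mathbb E\,P(t\varrho/|w|)\le p\,\mathbb E\exp\Big(cD^{-2/3}\big(|\xi|^2-D+D^{3/5}\big)^+\Big)=(1+o(1))p .$$
By Markov's inequality, $\sum_i\Pr(E_i\mid x)\le2\rho$ with probability at least $\frac12-o(1)$.

Next put $u=\varrho-1-a/t$. The difference $\varrho-1$ is of order at least $\min(a^2D,a\sqrt D)$, and $a/t$ is of smaller order. Hence $uDt^2\to\infty$. By (17) and a union bound, $\max_i\langle x,y_i\rangle\le t\varrho-a$ with high probability. On this event, every $\Pr(E_i\mid x)$ is at most $1/4$.

When both events hold, Šidák's inequality gives
$$\Pr(\text{no }E_i\text{ occurs}\mid x)\ge\prod_i\big(1-2\Pr(E_i\mid x)\big)\ge e^{-8\rho},$$
which proves the claim.

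Now fix at most $C$ items of the catalog and condition on their positions. The uncovered request rate of topic $1$ is a sum of independent terms. Its mean is at least $(\frac12e^{-8\rho}-o(1))\pi_1C$, where $\rho=\Lambda_1/\pi_1$. By Hoeffding's inequality, it falls below $\frac13e^{-8\rho}\pi_1C$ with probability at most $e^{-C/(c\lambda_{\max})}$. There are at most $(N+1)^C$ choices of items, and $\lambda_{\max}\log N\to0$. So Assumption 3 holds with $\eta=\frac13e^{-8\rho}\pi_1$, which does not depend on $c_0$.

### D.3. Expansion

Related bounds for unweighted geometric graphs appear in [23]. We use two published inequalities.

- *Decoupling* [21, Thm. 1]. Let the $x_n$ be independent, with independent copies $x_n'$, and let the $f_{nm}$ be matrix-valued. For an absolute constant $c_1$,
$$\Pr\Big(\Big\|\sum_{n\ne m}f_{nm}(x_n,x_m)\Big\|\ge u\Big)\le c_1\Pr\Big(c_1\Big\|\sum_{n\ne m}f_{nm}(x_n,x'_m)\Big\|\ge u\Big).$$
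- *Matrix Chernoff*, a consequence of [22, Thm. 7.2.1]. Let the $X_j$ be independent and positive semidefinite, with $\|X_j\|\le R\le\mu$. If $\sum_j\mathbb EX_j$ has norm at most $\mu$ and trace at most $\mu'$, then
$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge6\mu\Big)\le2(1+\mu'/\mu)e^{-\mu/R}.$$
This bound is dimension-free, so it extends to finite-rank operators on a Hilbert space.

Averaging over $\{y:\langle x,y\rangle=u\}$ multiplies spherical harmonics of degree $j$ by $\mathbb E(u+\mathrm i\sqrt{1-u^2}\,\xi_1)^j$, where $\xi_1$ is a coordinate of a uniform point of $S^{D-2}$. For $j\ge1$ and $u\ge0$, this has modulus at most $u+1/(D-1)$.

Fix $s\le d$, and let $K(x,y)$ be $\mathbf 1(\mathrm{dis}(x,y)\le s)$ minus its mean. Since $P(2\sqrt{c_0})\le N^{-2}=o(p)$, the integral operator with kernel $K$ has norm at most $3\sqrt{c_0}\,p$ for large instances.

Let $x_n$ be the position of item $n$. On vectors of mean zero, the norm of $A_s$ is at most that of the matrix $M_{nm}=\sqrt{\lambda_n\lambda_m}\,K(x_n,x_m)$. Let $M'$ be the same matrix with $x'_m$ in place of $x_m$. The diagonals of both have norm at most $\lambda_{\max}$.

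Given the $x'_m$, the rows $v_n$ of $M'$ are independent. As in D.1, with high probability all satisfy $|v_n|^2\le c\lambda_{\max}$. We replace any other row with zero, which only decreases $\mathbb E\,v_nv_n^{\mathsf T}$. Before this replacement, the conditional mean of $\sum_nv_nv_n^{\mathsf T}$ has the same norm and trace as
$$\sum_m\pi_kC\lambda_m\,K(\cdot,x'_m)\otimes K(\cdot,x'_m).$$
This is a sum of independent terms of norm at most $c\lambda_{\max}$. Its trace is at most $cN$, and its mean has norm at most $10c_0\Lambda_k^2$.

Two applications of the Chernoff bound give $\|M'\|^2\le360\,c_0\Lambda_k^2$ with probability tending to one. By decoupling, $\|M\|\le c\sqrt{c_0}$ with probability tending to one. This is at most $\kappa_0/2$ if $c_0$ is small enough.

Finally, apply this bound on a finite grid of radii whose increments of $\Lambda_k$ are at most $\kappa_0/4$. Between grid points, $A_s$ changes by a self-adjoint operator with nonnegative entries and row sums at most $\kappa_0/4+2\delta$. Its norm is at most $\kappa_0/2$ for large instances. This proves part 2 of Assumption 4 for all $s\le d$. ∎
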